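\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ov}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{On cancellation-free tree formulas and uniqueness without moments
for symmetric three-term recurrences with i.i.d.\ coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the polynomials defined by $P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z)$, where the $a_n$ are i.i.d.\ with law $\mu$ on $[0,\infty)$. Let $\sigma$ and $\tau$ be the limits of the averaged empirical and spectral measures of the associated Jacobi matrices. For $\mu$ with all moments finite, L\'opez-Garc\'ia and Prokhorov related the moments of $\mu$, $\sigma$ and $\tau$ through signed sums over four classes of trees. We strengthen their result in two ways. First, we replace the four formulas by a single sum over binary trees in which no cancellation occurs. It shows that every possible monomial is present, that its sign depends only on its degree, and that the truncations by degree are alternately upper and lower bounds. Second, we prove that each of $\sigma$ and $\tau$ determines $\mu$ with no assumption on moments, so that heavy-tailed and moment-indeterminate laws are included. The maps $\mu\mapsto\sigma$ and $\mu\mapsto\tau$ are homeomorphisms onto closed sets, and their inverses have an explicit modulus of continuity on tight families.
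\end{abstract}

\section{Introduction}

Let $\mathcal{M}$ be the set of Borel probability measures on $[0,\infty)$. Fix $\mu\in\mathcal{M}$ and independent random variables $(a_n)_{n\in\mathbb{Z}}$ with law $\mu$. The recurrence
\[
P_{n+1}(z)=zP_n(z)-a_nP_{n-1}(z),\quad n\geq 1,\qquad P_0(z)=1,\quad P_1(z)=z,
\]
produces the characteristic polynomials of the Jacobi matrices
\[
J_n=\begin{pmatrix}
0 & \sqrt{a_1}\\
\sqrt{a_1} & 0 & \ddots\\
 & \ddots & \ddots & \sqrt{a_{n-1}}\\
 & & \sqrt{a_{n-1}} & 0
\end{pmatrix}.
\]
The empirical measure $\sigma_n$ and the spectral measure $\tau_n$ of $J_n$ are given by
\[
\int f\,d\sigma_n=\frac1n\operatorname{Tr}f(J_n),\qquad \int f\,d\tau_n=f(J_n)(1,1).
\]
Their averages $\E\sigma_n$ and $\E\tau_n$ converge weakly to symmetric probability measures $\sigma$ and $\tau$ (see Proposition~\ref{prop:limits}). If
\begin{equation}\label{eq:moments}
m_k:=\int a^k\,d\mu(a)<\infty\qquad\text{for all }k\geq1,
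\end{equation}
then $\tau$ and $\sigma$ also have finite moments, and we write
\[
\alpha_k=\int\lambda^{2k}\,d\tau(\lambda),\qquad \omega_k=\int\lambda^{2k}\,d\sigma(\lambda).
\]

The main result of L\'opez-Garc\'ia and Prokhorov \cite[Theorems 4.1--4.4]{LP} expresses $m_n$ and $\omega_n$ as polynomials in the $\alpha_k$, and $m_n$ and $\alpha_n$ as polynomials in the $\omega_k$. Each of the four relations uses its own class of weighted planar trees. This result has two limitations. Trees of both signs contribute to the same monomial, so the formulas do not show the sign of a coefficient, or even that it is non-zero. Also, relations between moments cannot identify $\mu$ if \eqref{eq:moments} fails or if $\mu$ is not determined by its moments. The purpose of this paper is to remove both limitations.

Under \eqref{eq:moments}, we place the three sequences in one family $\gamma^{(t)}$, $0\leq t\leq\infty$, with
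\[
\gamma_n^{(0)}=\omega_n/2,\qquad \gamma_n^{(1)}=\alpha_n,\qquad \gamma_n^{(\infty)}=m_n.
\]
Our first main result, Theorem~\ref{theo:trees}, expresses $\gamma^{(t)}$ in terms of $\gamma^{(s)}$, for $0\leq s\leq1$ and every $t$, as a sum over uncolored binary trees. All trees that contribute to a given monomial do so with the same sign. Four choices of $(s,t)$ give the four relations of \cite{LP}. For instance,
\[
m_n=\sum_{\ell=1}^{n}\frac{(-1)^{\ell-1}}{2^{\ell}}
\sum_{\substack{n_1+\cdots+n_\ell=n\\ n_i\geq1}}
\frac{n!}{n_1!\cdots n_\ell!}\,N(n_1,\ldots,n_\ell)\,\omega_{n_1}\cdots\omega_{n_\ell},
\]
where $N(n_1,\ldots,n_\ell)\in[1,4^{\ell-1}]$ is a sum of explicit non-negative weights over the binary trees with $\ell$ leaves. Stopping such an expansion at a given value of $\ell$ yields upper and lower bounds in turn (Theorem~\ref{theo:envelope}).

Our second main result, Theorem~\ref{theo:comparison}, needs no moment condition. Let $\mu\neq\mu'$ be any two measures in $\mathcal{M}$, with limits $\sigma,\tau$ and $\sigma',\tau'$. Let $d_r$ be the uniform distance between normalized Stieltjes transforms on the half-plane $\re x\geq r$, defined in \eqref{def:dr}. We prove that
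\begin{equation}\label{eq:ratios}
\lim_{r\to\infty}\frac{d_r(\tau,\tau')}{d_r(\mu,\mu')}=1,\qquad
\lim_{r\to\infty}\frac{d_r(\sigma,\sigma')}{d_r(\mu,\mu')}=2.
\end{equation}
The constants are the leading coefficients in $\alpha_n=m_n+\cdots$ and $\omega_n=2m_n+\cdots$. However, \eqref{eq:ratios} holds also when no moment exists, and when $\mu$ and $\mu'$ have all moments in common. It follows that any one of $\mu$, $\sigma$, $\tau$ determines the other two, and that it does so continuously (Theorem~\ref{theo:unique}).

Several earlier works are close to this one. The use of random continued fractions for this model goes back to Dyson \cite{Dyson}. Popescu \cite[Remark 2]{Pop} observed that the system expressing the $\omega_k$ through the $m_k$ is triangular and computed the first lines of its inverse; the formulas of \cite{LP} give that inverse in general. Later papers treat the direct problem of describing the limit in terms of the entries. This is done for banded matrices with bounded entries in \cite{LP2,KLP}, and for tridiagonal matrices with square integrable entries by Babet and Popescu \cite{BP}. For discrete Schr\"odinger operators, Hislop and Marx \cite{HM} proved that the density of states depends continuously on the single-site law. Like them, we change the law one variable at a time, which is Lindeberg's replacement method. Here the method has to produce a lower bound. On the combinatorial side, we start from Flajolet's count of Dyck paths \cite{Flaj} and from a recurrence that extends \cite[(3.10)]{LP}. The idea that an inverse series can be an alternating sum over trees with complementary local rules appears in the work of Parker \cite{Parker} and Loday \cite{Loday}, although we do not use their theorems. We have not found the sign rule or the uniqueness theorem for general $\mu$ in the literature.

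The paper is organized in the following way. Section~\ref{sec:sequences} introduces the sequences $\gamma^{(t)}$ and their recurrence. Section~\ref{sec:trees} contains the tree formula and the inequalities. Condition \eqref{eq:moments} is a standing assumption only in these two sections. In Section~\ref{sec:asymp} we study how the resolvent of $J_n$ depends on one coefficient, and construct $\sigma$ and $\tau$. Section~\ref{sec:measures} contains the proof of \eqref{eq:ratios} and its consequences. A lemma on Stieltjes transforms is proved in the Appendix.

\section{Lattice paths and the sequences $(\gamma_n^{(t)})_{n=1}^{\infty}$}\label{sec:sequences}

Let $\C(n)$ be the set of compositions $\ov n=(n_1,\ldots,n_\ell)$ of $n\geq1$ into positive parts, and let $\ell(\ov n)=\ell$. For any sequence $(x_k)_{k\geq1}$ put $x(\ov n)=x_{n_1}\cdots x_{n_\ell}$. We also use the notation
\[
\binom{n}{\ov n}=\frac{n!}{n_1!\cdots n_\ell!},\qquad
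\rho(\ov n)=\prod_{i=1}^{\ell-1}\binom{n_i+n_{i+1}-1}{n_{i+1}},\qquad
(x)_k=x(x+1)\cdots(x+k-1).
\]

A \emph{closed path} of length $2n$ is a walk on $\mathbb{Z}$ from $0$ to $0$ with $2n$ steps $\pm1$. It is a \emph{Dyck path} if its minimum is $0$. Suppose that a closed path has minimum $h$ and makes $n_i$ steps from $h+i$ to $h+i-1$. We call the resulting composition $\ov n\in\C(n)$ its \emph{profile}. A step from $j+1$ to $j$ has weight $a_j$ and an upward step has weight $1$, so the product of the weights along the path has expectation $m(\ov n)$.

In this section and the next, $\alpha_n$ and $\omega_n$ denote the sums of these expectations over the Dyck paths and over all closed paths of length $2n$, respectively. By \cite[Theorem 5.2]{LP},
\begin{equation}\label{eq:momentlimits}
\lim_{n\to\infty}\int\lambda^{2k}\,d\E\tau_n(\lambda)=\alpha_k,\qquad
\lim_{n\to\infty}\int\lambda^{2k}\,d\E\sigma_n(\lambda)=\omega_k.
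\end{equation}
The $a_n$ are strictly positive in \cite{LP}, but this plays no role in the path count behind \eqref{eq:momentlimits}. Proposition~\ref{prop:limits} shows that the present notation agrees with that of the Introduction.

For $0\leq t<\infty$ and $j\geq1$ let $c_t(j)=(t+1)_{j-1}/j!$. We define
\begin{equation}\label{def:gamma}
\gamma_n^{(t)}:=\sum_{\ov n\in\C(n)}\frac{c_t(n_1)}{c_t(n)}\,\rho(\ov n)\,m(\ov n),\qquad
\gamma_n^{(\infty)}:=m_n.
\end{equation}
All these numbers are non-negative. For integers $j,k\geq1$ we also define
\begin{equation}\label{def:pi}
\pi_t(j,k):=\frac{(j)_k}{(j+t)_k},\qquad \pi_\infty(j,k):=0.
\end{equation}
This is a strictly decreasing function of $t\in[0,\infty]$, with $\pi_0(j,k)=1$ and $\pi_1(j,k)=j/(j+k)$.

The first part of the next proposition restates known path counts; for closed paths see \cite{CCM,GOP}. For positive integers $t$, the second part is \cite[(3.10)]{LP} in a different normalization. What matters for us is that $\omega$ and $m$ satisfy the same recurrence, at the endpoints $t=0$ and $t=\infty$.

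\begin{proposition}\label{prop:rec}
For $n\geq1$ we have $\gamma_n^{(1)}=\alpha_n$ and $\gamma_n^{(0)}=\omega_n/2$. Moreover, for all $t\in[0,\infty]$,
\begin{equation}\label{eq:rec}
\gamma_n^{(t)}=m_n+\sum_{j=1}^{n-1}\binom nj\,\pi_t(j,n-j)\,m_j\,\gamma_{n-j}^{(j)}.
\end{equation}
\end{proposition}

\begin{proof}
By \cite[Proposition 3B]{Flaj}, there are $\rho(\ov n)$ Dyck paths with profile $\ov n$. Since $c_1\equiv1$, this gives $\gamma_n^{(1)}=\alpha_n$.

A cyclic rotation of the steps of a closed path preserves its profile. Exactly $n_1$ of the $2n$ rotations give a Dyck path, namely those that start at a visit to the minimum. Count in two ways the pairs formed by a closed path with profile $\ov n$ and a rotation that makes it a Dyck path. We find that there are $2n\rho(\ov n)/n_1$ closed paths with this profile. Since $c_0(j)=1/j$, we get $\omega_n=2\gamma_n^{(0)}$.

Identity \eqref{eq:rec} is trivial for $t=\infty$, so let $t<\infty$. The composition $(n)$ contributes $m_n$ to \eqref{def:gamma}. Any other composition has the form $\ov n=(j,\ov k)$ with $1\leq j<n$ and $\ov k\in\C(k)$, $k=n-j$. Then $\rho(\ov n)=j\,c_j(k_1)\,\rho(\ov k)$, and the sum over $\ov k$ equals
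\[
\frac{c_t(j)}{c_t(n)}\,j\,c_j(k)\,m_j\,\gamma_k^{(j)}
=\frac{n!}{j!\,(j+t)_k}\,\frac{(j)_k}{k!}\,m_j\,\gamma_k^{(j)}.
\]
This is the $j$th term in \eqref{eq:rec}.
\end{proof}

\section{Binary trees and relations}\label{sec:trees}

Given $\ov n=(n_1,\ldots,n_\ell)\in\C(n)$, let $\mathcal{B}(\ov n)$ be the set of rooted planar trees with the following properties:
\begin{itemize}
\item[B1)] Every vertex $v$ is either a leaf or an \emph{inner} vertex. An inner vertex has exactly two children, a left one $v_-$ and a right one $v_+$.
\item[B2)] There are $\ell$ leaves, with values $n_1,\ldots,n_\ell$ from left to right. The value of an inner vertex is $|v|=|v_-|+|v_+|$.
\end{itemize}
Each such tree has $\ell-1$ inner vertices. The number of trees is the Catalan number $\frac1\ell\binom{2\ell-2}{\ell-1}$, which is at most $4^{\ell-1}$.

Fix $s,t\in[0,\infty]$. The \emph{index} of a vertex is
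\[
\iota(v):=\begin{cases}
t & \text{if $v$ is the root},\\
\infty & \text{if $v$ is a left child},\\
|u| & \text{if $v$ is a right child with sibling $u$}.
\end{cases}
\]
For an inner vertex $v$, a tree $T$ and a composition $\ov n$, we define
\begin{gather*}
\kappa_{s,t}(v):=\pi_{\iota(v)}(|v_-|,|v_+|)-\pi_s(|v_-|,|v_+|),\\
w_{s,t}(T):=\prod_{v\ \mathrm{inner}}|\kappa_{s,t}(v)|\in[0,1],\qquad
N_{s,t}(\ov n):=\sum_{T\in\mathcal{B}(\ov n)}w_{s,t}(T).
\end{gather*}
Finally, we collect the terms of degree $\ell$ in the non-negative quantity
\begin{equation}\label{def:Phi}
\Phi^{s,t}_{n,\ell}:=\sum_{\ov n\in\C(n),\ \ell(\ov n)=\ell}\binom{n}{\ov n}\,N_{s,t}(\ov n)\,\gamma^{(s)}(\ov n).
\end{equation}
Thus $\Phi^{s,t}_{n,1}=\gamma_n^{(s)}$, and $\Phi^{s,t}_{n,\ell}=0$ for $\ell>n$.

\begin{theorem}\label{theo:trees}
Assume \eqref{eq:moments}. Let $0\leq s\leq1$ and $0\leq t\leq\infty$ with $t\neq s$, and let $\eta=\pm1$ be the sign of $t-s$. For every $n\geq1$,
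\begin{equation}\label{eq:main}
\gamma_n^{(t)}=\gamma_n^{(s)}-\eta\sum_{\ell=2}^{n}(-1)^{\ell}\,\Phi^{s,t}_{n,\ell}.
\end{equation}
Moreover, $0<N_{s,t}(\ov n)\leq4^{\ell(\ov n)-1}$ for every $\ov n\in\C(n)$.
\end{theorem}

\begin{proof}
Subtract the instances of \eqref{eq:rec} with parameters $t$ and $s$, and write $m_j=\gamma_j^{(\infty)}$. This gives
\begin{equation}\label{eq:split}
\gamma_n^{(t)}=\gamma_n^{(s)}+\sum_{j=1}^{n-1}\binom nj\,(\pi_t-\pi_s)(j,n-j)\,\gamma_j^{(\infty)}\,\gamma_{n-j}^{(j)}.
\end{equation}
We claim that for all $t\in[0,\infty]$, including $t=s$,
\begin{equation}\label{eq:signed}
\gamma_n^{(t)}=\sum_{\ov n\in\C(n)}\binom{n}{\ov n}\,\gamma^{(s)}(\ov n)\sum_{T\in\mathcal{B}(\ov n)}\ \prod_{v\ \mathrm{inner}}\kappa_{s,t}(v).
\end{equation}
We use induction on $n$. For $n=1$ both sides equal $m_1$. For $n\geq2$, the tree with one vertex contributes $\gamma_n^{(s)}$. Every other tree is obtained in exactly one way by attaching to a root a left subtree $T'\in\mathcal{B}(\ov p)$ and a right subtree $T''\in\mathcal{B}(\ov q)$. Here $1\leq j<n$, $\ov p\in\C(j)$, $\ov q\in\C(n-j)$, and $\ov n$ is the concatenation of $\ov p$ and $\ov q$, so that
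\[
\binom{n}{\ov n}=\binom nj\binom{j}{\ov p}\binom{n-j}{\ov q}.
\]
The root has the factor $(\pi_t-\pi_s)(j,n-j)$. By the definition of the index, the inner vertices of $T'$ have the factors $\kappa_{s,\infty}$ computed in $T'$, and those of $T''$ have the factors $\kappa_{s,j}$ computed in $T''$. By the induction hypothesis, the sums over $(\ov p,T')$ and $(\ov q,T'')$ equal $\gamma_j^{(\infty)}$ and $\gamma_{n-j}^{(j)}$. Hence \eqref{eq:signed} follows from \eqref{eq:split}.

Every vertex other than the root has index at least $1$, and $s\leq1$. Since $\pi_t$ decreases in $t$, we have $\kappa_{s,t}(v)\leq0$ at every inner vertex other than the root. At the root, $\kappa_{s,t}$ has sign $-\eta$. For a tree with $\ell\geq2$ leaves, the product in \eqref{eq:signed} is therefore $-\eta(-1)^\ell w_{s,t}(T)$. This proves \eqref{eq:main}.

The upper bound on $N_{s,t}$ follows from $w_{s,t}\leq1$. For the lower bound we may assume $\ell\geq2$. The tree in which every right child is a leaf has weight
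\begin{equation}\label{eq:comb}
\bigl|(\pi_t-\pi_s)(n-n_\ell,n_\ell)\bigr|\,\prod_{i=2}^{\ell-1}\pi_s(n_1+\cdots+n_{i-1},n_i),
\end{equation}
which is positive.
\end{proof}

The proof remains valid when the $m_k$ are indeterminates. For fixed $s$, the difference $\gamma_n^{(s)}-m_n$ is a polynomial in $m_1,\ldots,m_{n-1}$, so the $\gamma_n^{(s)}$ are then algebraically independent. Consequently the polynomials below are the same as those of \cite[Theorems 4.1--4.4]{LP}, in that order.

\begin{corollary}\label{cor:four}
Assume \eqref{eq:moments}. For $n\geq1$, with $\ell=\ell(\ov n)$,
\begin{align*}
m_n&=\sum_{\ov n\in\C(n)}(-1)^{\ell-1}\binom{n}{\ov n}N_{1,\infty}(\ov n)\,\alpha(\ov n),\\
\omega_n&=2\alpha_n+2\sum_{\ov n\in\C(n),\ \ell\geq2}(-1)^{\ell}\binom{n}{\ov n}N_{1,0}(\ov n)\,\alpha(\ov n),\\
m_n&=\sum_{\ov n\in\C(n)}\frac{(-1)^{\ell-1}}{2^\ell}\binom{n}{\ov n}N_{0,\infty}(\ov n)\,\omega(\ov n),\\
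\alpha_n&=\sum_{\ov n\in\C(n)}\frac{(-1)^{\ell-1}}{2^\ell}\binom{n}{\ov n}N_{0,1}(\ov n)\,\omega(\ov n).
\end{align*}
The four functions $N$ are at most $4^{\ell-1}$, and
\[
N_{1,\infty}(\ov n)\geq\frac{n_1}{n},\qquad N_{1,0}(\ov n)\geq\frac{n_1n_\ell}{n^2},\qquad
N_{0,\infty}(\ov n)\geq1,\qquad N_{0,1}(\ov n)\geq\frac{n_\ell}{n}.
\]
In particular, in each of the four polynomials every partition of $n$ gives a monomial with non-zero coefficient, whose sign depends only on the number of parts.
\end{corollary}

\begin{proof}
The identities follow from Theorem~\ref{theo:trees} and Proposition~\ref{prop:rec}. The lower bounds are trivial for $\ell=1$, and for $\ell\geq2$ they follow from \eqref{eq:comb}. Indeed, the product over $i$ there equals $1$ for $s=0$ and telescopes to $n_1/(n-n_\ell)$ for $s=1$. In the four cases, the first factor equals $(n-n_\ell)/n$, $n_\ell/n$, $1$ and $n_\ell/n$.
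\end{proof}

The next result uses the non-negativity of the moments $m_k$. It states that the error made by truncating \eqref{eq:main} lies between $0$ and the first omitted term.

\begin{theorem}\label{theo:envelope}
Under the hypotheses of Theorem~\ref{theo:trees}, for all $n,k\geq1$ there is $\theta\in[0,1]$ such that
\[
\gamma_n^{(t)}=\gamma_n^{(s)}-\eta\left(\sum_{\ell=2}^{k}(-1)^\ell\,\Phi^{s,t}_{n,\ell}+(-1)^{k+1}\,\theta\,\Phi^{s,t}_{n,k+1}\right).
\]
\end{theorem}

\begin{proof}
We say that a non-negative sequence $(X_i)_{i\geq0}$ \emph{envelops} a number $X$ if
\[
E_k:=(-1)^k\Bigl(X-\sum_{i<k}(-1)^iX_i\Bigr)\geq0\qquad\text{for all }k\geq0.
\]
In that case $X=E_0\geq0$, and $E_k\leq X_k$ because $E_k+E_{k+1}=X_k$. The property is preserved by linear combinations with non-negative coefficients. It is also preserved by products. If $(Y_i)$ envelops $Y$ with remainders $E_k'$, then
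\[
XY=\sum_{i+j<k}(-1)^{i+j}X_iY_j+(-1)^k\Bigl(\sum_{i<k}X_iE'_{k-i}+E_kY\Bigr),
\]
so the convolution of $(X_i)$ and $(Y_i)$ envelops $XY$.

We prove two statements together by induction on $n$, with $s$ fixed:
\begin{itemize}
\item[(a)] for every $t\neq s$, the sequence $(\Phi^{s,t}_{n,i+2})_{i\geq0}$ envelops $\eta(\gamma_n^{(s)}-\gamma_n^{(t)})$;
\item[(b)] for every $t\geq s$, the sequence $(\Phi^{s,t}_{n,i+1})_{i\geq0}$ envelops $\gamma_n^{(t)}$.
\end{itemize}
For $t=s$, (b) holds because $\Phi^{s,s}_{n,\ell}=0$ when $\ell\geq2$. For $t>s$, (b) follows from (a) with the same $n$, since its remainders are $\gamma_n^{(t)}\geq0$ followed by the remainders in (a).

Now assume (b) for all values smaller than $n$. By \eqref{eq:split} and by the decomposition of trees at the root,
\begin{align*}
\eta(\gamma_n^{(s)}-\gamma_n^{(t)})&=\sum_{j=1}^{n-1}\binom nj\bigl|(\pi_t-\pi_s)(j,n-j)\bigr|\,\gamma_j^{(\infty)}\,\gamma_{n-j}^{(j)},\\
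\Phi^{s,t}_{n,i+2}&=\sum_{j=1}^{n-1}\binom nj\bigl|(\pi_t-\pi_s)(j,n-j)\bigr|\sum_{h=0}^{i}\Phi^{s,\infty}_{j,h+1}\,\Phi^{s,j}_{n-j,i-h+1}.
\end{align*}
For $n=1$ both sums are empty. Since $j\geq1\geq s$, statement (b) applies to $\gamma_j^{(\infty)}$ and $\gamma_{n-j}^{(j)}$. The two closure properties give (a), which completes the induction. The theorem is the inequality $0\leq E_{k-1}\leq X_{k-1}$ for the sequence in (a).
\end{proof}

As an illustration, take $\ov n=(1,1,1,1)$. The five trees, written with parentheses, have the following weights $w_{s,t}$:
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|cccc}
(s,t) & (1,\infty) & (1,0) & (0,\infty) & (0,1)\\ \hline
(((1,1),1),1) & 1/4 & 1/12 & 1 & 1/4\\
((1,(1,1)),1) & 0 & 0 & 1/2 & 1/8\\
((1,1),(1,1)) & 1/24 & 1/24 & 2/3 & 1/3\\
(1,((1,1),1)) & 0 & 0 & 1/3 & 1/4\\
(1,(1,(1,1))) & 0 & 0 & 1/3 & 1/4\\ \hline
N_{s,t} & 7/24 & 1/8 & 17/6 & 29/24
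\end{array}
\]
Corollary~\ref{cor:four} gives the terms $-7\alpha_1^4$, $6\alpha_1^4$, $-\frac{17}{4}\omega_1^4$ and $-\frac{29}{16}\omega_1^4$, in agreement with the values listed in \cite[Section 4]{LP}. In that paper the coefficient $9/8$ of $\omega_1^3$ in $m_3$ is a sum over $22$ trees, four of them with negative weight. Here it equals $\frac{3!}{2^3}(1+\frac12)$ and comes from two trees.

\section{Asymptotics without moment conditions}\label{sec:asymp}

From now on $\mu\in\mathcal{M}$ is arbitrary.

\subsection{Stieltjes transforms}

For $\nu\in\mathcal{M}$, $x\in\mathbb{C}\setminus(-\infty,0]$ and $r>0$, let
\[
S_\nu(x):=\int\frac{x}{x+a}\,d\nu(a),\qquad
\eps_\nu(r):=1-S_\nu(r)=\int\frac{a}{r+a}\,d\nu(a).
\]
The analytic function $S_\nu$ determines $\nu$. The function $\eps_\nu$ is non-increasing, is smaller than $1$, and tends to $0$ at infinity. A family in $\mathcal{M}$ is tight if and only if $\eps_\nu(r)\to0$ uniformly on the family.

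With $\Pi_r:=\{x:\re x\geq r\}$, we define
\begin{equation}\label{def:dr}
d_r(\nu,\nu'):=\sup_{x\in\Pi_r}|S_\nu(x)-S_{\nu'}(x)|.
\end{equation}
If $\re x>0$, then $\re(1+a/x)\geq1$, so $x/(x+a)$ lies in the closed disk with diameter $[0,1]$. Hence $d_r\leq1$.

Each $d_r$ metrizes weak convergence on $\mathcal{M}$. In one direction, the functions $a\mapsto x/(x+a)$, $x\in\Pi_r$, are uniformly bounded and $(1/r)$-Lipschitz. In the other, if $d_r(\nu_k,\nu)\to0$, then every vague limit point of $(\nu_k)$ has the same transform as $\nu$ and so equals $\nu$.

We identify a symmetric probability measure on $\mathbb{R}$ with its image in $\mathcal{M}$ under $\lambda\mapsto\lambda^2$. This identification preserves weak convergence in both directions. For example, $S_\sigma(x)=\int x/(x+\lambda^2)\,d\sigma(\lambda)$. Conjugation by $\operatorname{diag}((-1)^j)$ changes $J_n$ into $-J_n$, so $\sigma_n$ and $\tau_n$ are symmetric, and
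\begin{equation}\label{def:R}
S_{\tau_n}=R_1,\qquad S_{\sigma_n}=\frac1n\sum_{p=1}^nR_p,\qquad\text{where}\quad R_p(x):=x\,(x+J_n^2)^{-1}(p,p).
\end{equation}
Note that $|R_p(x)|\leq1$ for $\re x>0$.

\subsection{Dependence on one coefficient}

We regard $a_k$ as attached to the edge $k$, which joins the vertices $k$ and $k+1$ of the path $\{1,\ldots,n\}$. The edges strictly between the vertex $p$ and the edge $k$ form the set
\[
I(p,k):=\begin{cases}\{p,\ldots,k-1\}&\text{if }k\geq p,\\ \{k+1,\ldots,p-1\}&\text{if }k<p.\end{cases}
\]
In formulas that concern a fixed matrix $J_n$, the symbols $a_0$ and $a_n$ stand for $0$.

\begin{lemma}\label{lem:onesite}
Let $r>0$, $x\in\Pi_r$, $1\leq p\leq n$ and $1\leq k\leq n-1$. For all $a_1,\ldots,a_{n-1}\geq0$ we have
\begin{equation}\label{eq:mobius}
R_p(x)=b+q\,\frac{y}{y+a_k},
\end{equation}
where $b,q,y$ are continuous functions of $(a_j)_{j\neq k}$ with the following properties:
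\begin{itemize}
\item[1)] $y\in\Pi_r$ and $|y-x|\leq a_{k-1}+a_{k+1}+a_{k-1}a_{k+1}/r$.
\item[2)] $|q|\leq\prod_{j\in I(p,k)}a_j/(r+a_j)$.
\item[3)] If $\{k,k'\}=\{p-1,p\}$, then $|q-1|\leq a_{k'}/(r+a_{k'})$.
\end{itemize}
In addition,
\begin{equation}\label{eq:realbounds}
\frac{a_p}{r+a_p+a_{p+1}}\leq1-R_p(r)\leq\frac{a_{p-1}}{r+a_{p-1}}+\frac{a_p}{r+a_p},
\end{equation}
where the left-hand side is read as $0$ if $p=n$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closed sector $|\arg u|\leq\pi/4$, including $0$. It is a convex cone, and it contains the reciprocals of its non-zero elements. For $u,v\in\Sigma$ we have $\re(uv)\geq0$ and $|u+v|\geq|u|$. Let $z=\sqrt x\in\Sigma$, and define
\[
u_1=z,\quad u_{j+1}=z+\frac{a_j}{u_j},\qquad v_n=z,\quad v_j=z+\frac{a_j}{v_{j+1}}\qquad(1\leq j<n).
\]
All these numbers lie in $z+\Sigma$. Therefore each has modulus at least $|z|$, and the product of any two of them lies in $\Pi_r$.

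We have $2z(x+J_n^2)^{-1}=(z-iJ_n)^{-1}+(z+iJ_n)^{-1}$, and the two matrices on the right have the same diagonal. Hence $R_p(x)=z\,(z-iJ_n)^{-1}(p,p)$.

To prove \eqref{eq:mobius} and 1)--3) we may assume $k\geq p$, after reversing the order of the basis if necessary. Let $g$ be the inverse of the upper left $k\times k$ block of $z-iJ_n$. It is a symmetric matrix, and Gaussian elimination gives
\[
g(k,k)=\frac1{u_k},\qquad g(j,k)=\frac{i\sqrt{a_j}}{u_j}\,g(j+1,k)\quad(1\leq j<k).
\]
Similarly, the first diagonal entry of the inverse of the complementary block is $1/v_{k+1}$. By the Schur complement formula, the upper left block of $(z-iJ_n)^{-1}$ is the inverse of $g^{-1}+(a_k/v_{k+1})\,e_ke_k^{T}$. Inverting this rank-one perturbation, we obtain
\[
R_p(x)=z\,g(p,p)-z\,u_k\,g(p,k)^2\,\frac{a_k}{u_kv_{k+1}+a_k}.
\]
This is \eqref{eq:mobius} with
\[
y=u_kv_{k+1},\qquad q=z\,u_k\,g(p,k)^2=\frac{z}{u_p}\prod_{j=p}^{k-1}\frac{-a_j}{u_ju_{j+1}},\qquad b=z\,g(p,p)-q.
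\]
None of these quantities involves $a_k$.

We already know that $y\in\Pi_r$. The bound in 1) follows from $|u_k-z|\leq a_{k-1}/|z|$, $|v_{k+1}-z|\leq a_{k+1}/|z|$ and $|z|^2\geq r$. Next, $u_ju_{j+1}=zu_j+a_j$ has real part at least $r+a_j$, and $|z/u_p|\leq1$. This gives 2). If $k=p$, then $q-1$ equals $0$ for $p=1$ and $-a_{p-1}/(u_{p-1}u_p)$ for $p>1$. This gives 3).

Finally, let $x=r$. The Schur complement formula at the vertex $p$ gives
\[
1-R_p(r)=\frac{\xi}{1+\xi},\qquad \xi=\frac{a_{p-1}}{zu_{p-1}}+\frac{a_p}{zv_{p+1}},
\]
where a term with numerator $a_0$ or $a_n$ is omitted. Here $zu_{p-1}\geq r$ and $r\leq zv_{p+1}\leq r+a_{p+1}$. Since $\xi\mapsto\xi/(1+\xi)$ is increasing and subadditive, \eqref{eq:realbounds} follows.
\end{proof}

\subsection{The limiting measures}

The existence of the limits below is standard; see for instance \cite[Section 2.1]{KV} for $\sigma$. We give a proof because we also need the bounds \eqref{eq:tight}.

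\begin{proposition}\label{prop:limits}
For every $\mu\in\mathcal{M}$, the measures $\E\tau_n$ and $\E\sigma_n$ converge weakly to symmetric probability measures $\tau$ and $\sigma$. For $\nu\in\{\tau,\sigma\}$ and $r>0$,
\begin{equation}\label{eq:tight}
\tfrac12\,\eps_\mu(r)\leq\eps_\nu(r)\leq2\,\eps_\mu(r).
\end{equation}
If \eqref{eq:moments} holds, then the even moments of $\tau$ and $\sigma$ are the numbers $\alpha_k$ and $\omega_k$ of Section~\ref{sec:sequences}.
\end{proposition}

\begin{proof}
Fix $r>0$. Let $G_{h,j}=\E R_p(r)$, where the vertex $p$ has $h$ edges to its left and $j$ edges to its right. Then $G_{h,j}=G_{j,h}$. Setting $a_k=0$ splits $J_n$ into two blocks and, by \eqref{eq:mobius}, changes $R_p$ by at most $|q|$. Taking $k=p+j$ and using 2) and independence, we get
\[
|G_{h,j'}-G_{h,j}|\leq\eps_\mu(r)^j,\qquad j'>j.
\]
Since $\eps_\mu(r)<1$, the sequence $G_{0,j}$ converges as $j\to\infty$, and $G_{h,j}$ converges as $\min(h,j)\to\infty$. By \eqref{def:R}, $S_{\E\tau_n}(r)$ and $S_{\E\sigma_n}(r)$ converge for every $r>0$.

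By \eqref{eq:realbounds} we have $1-\E R_p(r)\leq2\eps_\mu(r)$. Both sequences of measures are therefore tight, so they converge weakly, and the upper bound in \eqref{eq:tight} holds. For $p\leq n-2$, \eqref{eq:realbounds} and the exchangeability of $a_p$ and $a_{p+1}$ give
\[
1-\E R_p(r)\geq\frac12\,\E\,\frac{a_p+a_{p+1}}{r+a_p+a_{p+1}}\geq\frac12\,\eps_\mu(r),
\]
which yields the lower bound. The last assertion follows from \eqref{eq:momentlimits}, because bounded moments of order $2k+2$ make $\lambda^{2k}$ uniformly integrable.
\end{proof}

\section{Relations between the distributions}\label{sec:measures}

Let $\mu\neq\mu'$ be measures in $\mathcal{M}$, with limits $\tau,\sigma$ and $\tau',\sigma'$. We write
\begin{equation}\label{def:FM}
F:=S_\mu-S_{\mu'},\qquad M(r):=d_r(\mu,\mu'),\qquad
\Lambda:=\log\frac{2}{M(1)},\qquad \eps:=\max(\eps_\mu,\eps_{\mu'}).
\end{equation}
Note that $0<M(r)\leq1$ and $\Lambda\geq\log2$.

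In the next proof, $S_\tau(x)-S_{\tau'}(x)$ is written as a limit of signed averages of values of $F$, with most of the weight near $x$. The function $F$ may decay faster than every power and may oscillate, so all errors must be measured against $F$ itself. Two facts make this possible. The averages never leave the half-plane $\Pi_r$, by Lemma~\ref{lem:onesite}. On that half-plane $F'$ is small compared with $\sup|F|$, by Lemma~\ref{lem:app} of the Appendix.

\begin{theorem}\label{theo:comparison}
Let $\mu\neq\mu'$ be arbitrary measures in $\mathcal{M}$. Let $r\geq1$ and $L=\sqrt r/(60\Lambda)$, and assume that $\eps(L)\leq1/2$. Then for all $x\in\Pi_r$,
\begin{align}
|S_\tau(x)-S_{\tau'}(x)-F(x)|&\leq11\,\eps(L)\,M(r),\label{eq:comptau}\\
|S_\sigma(x)-S_{\sigma'}(x)-2F(x)|&\leq22\,\eps(L)\,M(r).\label{eq:compsigma}
\end{align}
In particular, the limits \eqref{eq:ratios} hold.
\end{theorem}

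\begin{proof}
Fix $n\geq2$, a vertex $p$ and $x\in\Pi_r$. Let $\Delta_p$ be the expectation of $R_p(x)$ when all coefficients have law $\mu$, minus its expectation when they all have law $\mu'$. Let $\E_k$ denote expectation over independent variables $(a_j)_{j\neq k}$, with law $\mu'$ for $j<k$ and law $\mu$ for $j>k$. We change the laws of $a_1,\ldots,a_{n-1}$ one at a time. At step $k$ we integrate \eqref{eq:mobius} against $d(\mu-\mu')(a_k)$, and the term $b$ disappears. Thus
\begin{equation}\label{eq:telescope}
\Delta_p=\sum_{k=1}^{n-1}\E_k\bigl[q_k\,F(y_k)\bigr],
\end{equation}
where $q_k$ and $y_k$ are given by Lemma~\ref{lem:onesite}. Since $y_k\in\Pi_r$, we have $|F(y_k)|\leq M(r)$. By 2) and independence,
\begin{equation}\label{eq:far}
\bigl|\E_k[q_kF(y_k)]\bigr|\leq\eps(r)^{|I(p,k)|}\,M(r).
\end{equation}
We note for later use that \eqref{eq:telescope} and \eqref{eq:far} hold for every $r>0$, without the condition on $\eps(L)$.

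Since $L\leq r$, we have $\eps(r)\leq\eps(L)\leq1/2$. By \eqref{eq:far}, the edges on one side of $p$ that are not adjacent to $p$ contribute to \eqref{eq:telescope} at most $2\eps(L)M(r)$ in absolute value.

Now let $k$ be an edge adjacent to $p$. We claim that
\begin{equation}\label{eq:near}
|F(y_k)-F(x)|\leq4M(r)\left(\frac{a_{k-1}}{L+a_{k-1}}+\frac{a_{k+1}}{L+a_{k+1}}\right).
\end{equation}
If $a_{k-1}>L$ or $a_{k+1}>L$, the right-hand side is at least $2M(r)$, and the claim is clear. Otherwise, 1) and $L\leq r$ give $|y_k-x|\leq2(a_{k-1}+a_{k+1})$. By Lemma~\ref{lem:app}, $|F'|\leq M(r)/L$ on the convex set $\Pi_r$. Since $a/L\leq2a/(L+a)$ for $0\leq a\leq L$, we again obtain \eqref{eq:near}. From 3) and \eqref{eq:near} we deduce
\[
\bigl|\E_k[q_kF(y_k)]-F(x)\bigr|\leq M(r)\,\E_k|q_k-1|+\E_k|F(y_k)-F(x)|\leq9\,\eps(L)\,M(r).
\]

Let $D_p\in\{1,2\}$ be the number of edges adjacent to $p$. Adding the contributions of the $D_p$ sides of $p$, we get
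\[
|\Delta_p-D_p\,F(x)|\leq11\,D_p\,\eps(L)\,M(r).
\]
We have $D_1=1$ and $\frac1n\sum_pD_p=2-2/n$. Take $p=1$, or average over $p$, and let $n\to\infty$. By \eqref{def:R} and Proposition~\ref{prop:limits}, this gives \eqref{eq:comptau} and \eqref{eq:compsigma}.

Taking suprema over $\Pi_r$, we conclude that
\begin{equation}\label{eq:ratiobounds}
\left|\frac{d_r(\tau,\tau')}{M(r)}-1\right|\leq11\,\eps(L),\qquad
\left|\frac{d_r(\sigma,\sigma')}{M(r)}-2\right|\leq22\,\eps(L).
\end{equation}
As $r\to\infty$ we have $L\to\infty$ and $\eps(L)\to0$, which proves \eqref{eq:ratios}.
\end{proof}

\begin{theorem}\label{theo:unique}
The maps $\mu\mapsto\tau$ and $\mu\mapsto\sigma$ are injective on $\mathcal{M}$. For the weak topologies, each is a homeomorphism from $\mathcal{M}$ onto a closed set of symmetric probability measures. Moreover, if $\mu\neq\mu'$ and $K\geq1$ satisfies $\eps_\mu(K)\leq1/22$ and $\eps_{\mu'}(K)\leq1/22$, then
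\begin{equation}\label{eq:stability}
\min\{d_1(\tau,\tau'),\,d_1(\sigma,\sigma')\}\geq\frac12\exp\left(-1200\,K\log^2\frac{2}{d_1(\mu,\mu')}\right).
\end{equation}
One value of $K$ serves for all pairs in a given tight family.
\end{theorem}

\begin{proof}
Take $r=(60K\Lambda)^2\geq1$, so that $L=K$. By \eqref{eq:ratiobounds}, both $d_r(\tau,\tau')$ and $d_r(\sigma,\sigma')$ are at least $M(r)/2$. By Lemma~\ref{lem:app},
\[
M(r)\geq e^{-20\Lambda\sqrt r}=e^{-1200K\Lambda^2}.
\]
Since $d_1\geq d_r$, this proves \eqref{eq:stability}. A suitable $K$ exists for every tight family, and in particular for every pair. Hence both maps are injective.

Summing \eqref{eq:far} over $k$ with $r=1$ and letting $n\to\infty$, we find
\[
\max\{d_1(\tau,\tau'),\,d_1(\sigma,\sigma')\}\leq\frac{2\,d_1(\mu,\mu')}{1-\eps(1)}.
\]
If $\mu'\to\mu$ weakly, then $\eps(1)\to\eps_\mu(1)<1$. So both maps are continuous.

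Finally, suppose that the images of a sequence $(\mu_k)$ under one of the maps converge weakly to a probability measure $\nu$. The images form a tight family, so $(\mu_k)$ is tight by the lower bound in \eqref{eq:tight}. By continuity, every limit point of $(\mu_k)$ is mapped to $\nu$. By injectivity there is only one limit point. Thus $\nu$ belongs to the range and $(\mu_k)$ converges to its preimage.
\end{proof}

It follows that $\sigma$ and $\tau$ also determine each other continuously. So each of the four relations in Corollary~\ref{cor:four} has a counterpart for the measures themselves, valid for every $\mu\in\mathcal{M}$. The next statement describes a class of laws for which all moments exist but do not identify any of the three measures.

\begin{corollary}
Assume that $\mu$ satisfies \eqref{eq:moments} and that another measure $\mu'\in\mathcal{M}$ has the same moments, as happens for the lognormal law. Then neither $\sigma$ nor $\tau$ is determined by its moments. In particular, the determinacy hypothesis of \cite[Corollary 5.3]{LP} fails for every such $\mu$.
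\end{corollary}

\begin{proof}
By Propositions~\ref{prop:rec} and~\ref{prop:limits}, $\sigma'$ has the same moments as $\sigma$, and $\tau'$ has the same moments as $\tau$. By Theorem~\ref{theo:unique}, $\sigma'\neq\sigma$ and $\tau'\neq\tau$.
\end{proof}

In the uniqueness statement for $\sigma$, independence cannot be weakened to stationarity and ergodicity. Repeat each of the blocks $(1,6,6)$ and $(2,2,9)$ periodically and apply a uniform random shift. The two sequences have different marginal laws. The corresponding periodic Jacobi matrices both have discriminant $(z^3-13z)/6$, and therefore have the same limiting empirical measure.

\section{Appendix}

We keep the notation \eqref{def:FM}. The following lemma uses the analyticity of $F$ in the whole slit plane, and not only in a half-plane.

\begin{lemma}\label{lem:app}
Let $\mu\neq\mu'$ belong to $\mathcal{M}$, and let $r\geq1$. Then
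\begin{equation}\label{eq:lower}
M(r)\geq e^{-20\Lambda\sqrt r}
\end{equation}
and
\begin{equation}\label{eq:derivative}
\sup_{x\in\Pi_r}|F'(x)|\leq\frac{60\Lambda}{\sqrt r}\,M(r).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_0\in\Pi_1$. Write $x_0=Xz_0^2$ with $X=|x_0|\geq1$, $|z_0|=1$ and $|\arg z_0|<\pi/4$. For $\re z>1/2$ define
\[
f(z):=\frac{F(Xz^2)}{2z}=\frac12\int\frac{1}{z+a/(Xz)}\,d(\mu-\mu')(a).
\]
The denominator of the integrand has real part larger than $1/2$. The integrand therefore lies in the disk with diameter $[0,2]$, and $|f|\leq1$.

Let $c=2\sqrt r$. The function
\[
z(w)=\frac12+c\,\frac{1+w}{1-w}
\]
maps the unit disk onto $\re z>1/2$. If $|w|\leq1/5$, then $(1+w)/(1-w)$ lies in the disk with diameter $[2/3,3/2]$. In that case $\re z\geq2c/3$ and $|\im z|\leq5c/12$, so
\[
\re(z^2)\geq\frac{39}{144}\,c^2\geq r.
\]
Hence $Xz^2\in\Pi_r$ and $|z|\geq1$, which shows that $|f(z(w))|\leq M(r)$ for $|w|\leq1/5$. Hadamard's three circles theorem now gives
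\[
|f(z(w))|\leq M(r)^{\theta(w)},\qquad\theta(w)=\min\left\{1,\frac{\log(1/|w|)}{\log5}\right\},\qquad|w|<1.
\]
Put $\zeta=z_0-1/2$, so that $\re\zeta\geq1/5$ and $|\zeta|\leq1\leq c/2$. Then $z_0=z(w_0)$ with $w_0=(\zeta-c)/(\zeta+c)$, and
\[
\log\frac1{|w_0|}\geq\frac{1-|w_0|^2}{2}=\frac{2c\,\re\zeta}{|\zeta+c|^2}\geq\frac{8}{45c}=\frac{4}{45\sqrt r}.
\]
Since $\frac{45}{4}\log5<20$, we have $\theta(w_0)\geq1/(20\sqrt r)$. As $M(r)\leq1$, it follows that
\[
|F(x_0)|=2|f(z_0)|\leq2\,M(r)^{1/(20\sqrt r)}.
\]
Taking the supremum over $x_0\in\Pi_1$ gives \eqref{eq:lower}.

For \eqref{eq:derivative}, recall that $|F|\leq1$ in the right half-plane. Apply the three lines theorem in the strips $\delta\leq\re x\leq r$ and let $\delta\to0$. We obtain
\[
|F(x)|\leq M(r)^{(\re x)/r},\qquad0<\re x\leq r.
\]
Let $h=r/\log(e/M(r))\in(0,r]$. In the half-plane $\re x>r-h$ we then have $|F|\leq M(r)^{1-h/r}\leq e\,M(r)$. By Cauchy's estimate, $|F'|\leq e\,M(r)/h$ on $\Pi_r$. Finally, \eqref{eq:lower} and $2\Lambda\sqrt r>1$ give $\log(e/M(r))\leq22\Lambda\sqrt r$. Since $22e<60$, we get $e/h\leq60\Lambda/\sqrt r$, and \eqref{eq:derivative} follows.
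\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} L. Babet and I. Popescu, Tridiagonal random matrices, an analytic approach, arXiv:2512.03628.

\bibitem{CCM} G. M. Cicuta, M. Contedini and L. Molinari, Enumeration of simple random walks and tridiagonal matrices, arXiv:cond-mat/0011360.

\bibitem{Dyson} F. J. Dyson, The dynamics of a disordered linear chain, Phys. Rev. 92 (1953), 1331--1338.

\bibitem{Flaj} P. Flajolet, Combinatorial aspects of continued fractions, Discrete Math. 32 (1980), 125--161.

\bibitem{GOP} L. Gan, S. Ouvry and A. P. Polychronakos, Combinatorics of generalized Dyck and Motzkin paths, arXiv:2207.07664.

\bibitem{HM} P. D. Hislop and C. A. Marx, Dependence of the density of states on the probability distribution for discrete random Schr\"odinger operators, arXiv:1804.02444.

\bibitem{KLP} J. Kim, A. L\'opez-Garc\'ia and V. A. Prokhorov, Matrix continued fractions associated with lattice paths, resolvents of difference operators, and random polynomials, arXiv:2307.02619.

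\bibitem{KV} M. Kotowski and B. Vir\'ag, Dyson's spike for random Schroedinger operators and Novikov--Shubin invariants of groups, arXiv:1602.06626.

\bibitem{Loday} J.-L. Loday, Inversion of integral series enumerating planar trees, S\'em. Lothar. Combin. 53 (2005), Article B53d.

\bibitem{LP} A. L\'opez-Garc\'ia and V. A. Prokhorov, On random polynomials generated by a symmetric three-term recurrence relation, arXiv:1804.03205.

\bibitem{LP2} A. L\'opez-Garc\'ia and V. A. Prokhorov, Characteristic polynomials of random banded Hessenberg matrices and Hermite--Pad\'e approximation, arXiv:2104.03456.

\bibitem{Parker} S. F. Parker, The combinatorics of functional composition and inversion, Ph.D. thesis, Brandeis University, 1993.

\bibitem{Pop} I. Popescu, General tridiagonal random matrix models, limiting distributions and fluctuations, Probab. Theory Related Fields 144 (2009), 179--220.

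\end{thebibliography}

\end{document}
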